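# Tight Time–Approximation Tradeoffs for Security Games with Costly Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender wants to buy resources at minimum cost and schedule them at random, so that each of $n$ targets is defended with a prescribed probability. Bhattacharya, Conitzer and Munagala gave a logarithmic approximation for this generalization of Set Cover and asked about its fixed-parameter tractability. We answer the question for the parameter $n$. Running times below omit a polynomial factor in the input size. Lower bounds assume $\mathrm{FPT}\ne\mathrm{W}[1]$ and allow any number of resource types.

The problem can be solved exactly in time $2^{O(n^2)}$. When all prescribed probabilities exceed $1/e$, we determine the optimal running time for *every* constant approximation ratio. For ratios in $[r,r+1)$, with $r$ a positive integer, it is $2^{n^{1+\gamma_r\pm o(1)}}$, where $\gamma_r=1/(\lfloor e\cdot r!\rfloor-1)$. The exponents form an infinite staircase $2,\ 5/4,\ 16/15,\ 65/64,\dots$. For arbitrary probabilities the same lower bounds hold, and the algorithms lose an additive $2$ in the ratio. We also show that, for arbitrary probabilities, the best ratio achievable in time $2^{n\,\mathrm{polylog}\,n}$ is $(1\pm o(1))\ln\ln n/\ln\ln\ln n$. By contrast, Set Cover can be solved exactly in time $2^n$.

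## 1 Introduction

Security games are among the most successful applications of computational game theory. In the model of Kiekintveld *et al.* [10], a defender commits to a random assignment of *resources* to *schedules*, and each schedule protects a set of *targets*. An attacker learns the resulting probabilities and picks a target. With a fixed set of resources, optimal commitment is NP-hard even for very small schedules [11], and it is polynomially equivalent to computing the defender's best response [14].

Bhattacharya, Conitzer and Munagala [4] considered the earlier decision of which resources to acquire. The defender buys them once, from a catalogue of types, and then deploys them at random. Each target has a threshold, and must be defended with at least that probability. They gave a polynomial-time logarithmic approximation for the minimum cost, and observed that the problem inherits logarithmic hardness from Set Cover [7]. They left its fixed-parameter tractability open.

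Set Cover rules out two natural parameters. It is a special case with a single resource type, and it is W[1]-hard even to approximate when the parameter is the number of resources bought [9]. For the number $n$ of targets, however, Set Cover is no obstacle. It can be solved exactly in time $2^n$ [8], and approximated faster [5]. This parameter therefore lets us measure the difficulty that comes from randomization itself. The algorithm of [4] suggests that there may be little, since it simply rounds all thresholds above $1/e$ up to $1$. We show that these are the thresholds that separate the problem most sharply from Set Cover.

**Our Results and Techniques.** We write $O^*(\cdot)$ to hide factors polynomial in the input size. Let
$$\gamma_r=\frac{1}{\lfloor e\cdot r!\rfloor-1}.$$
Section 2 solves the problem exactly in time $O^*(2^{O(n^2)})$ (Theorem 1). Section 3 gives, for thresholds above $1/e$ and each integer $r\ge2$, an $r$-approximation in time $O^*(2^{n^{1+\gamma_r}\mathrm{polylog}\,n})$ (Theorem 2). Section 4 shows that, unless $\mathrm{FPT}=\mathrm{W}[1]$, no ratio below $r+1$ is possible in time $O^*(2^{n^{1+\gamma_r-\varepsilon}})$ (Theorem 4). Thus, for thresholds above $1/e$, both the position and the height of every step in the following table are optimal.

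| Approximation ratio | $[1,2)$ | $[2,3)$ | $[3,4)$ | $[4,5)$ | $[r,r+1)$ |
|---|---|---|---|---|---|
| Infimum of $\alpha$ for time $O^*(2^{n^{\alpha}})$ | $2$ | $5/4$ | $16/15$ | $65/64$ | $1+\gamma_r$ |

For arbitrary thresholds, the same running time gives ratio $r+2$ (Theorem 3). Letting $r$ grow, we obtain matching upper and lower bounds of $(1\pm o(1))\ln\ln n/\ln\ln\ln n$ on the ratio achievable in time $O^*(2^{n\,\mathrm{polylog}\,n})$. In particular, unless $\mathrm{FPT}=\mathrm{W}[1]$, even an oracle for exact weighted Set Cover on $O(n)$ elements cannot yield a polynomial-time constant approximation.

Both bounds come from one extremal question. How many statements of the form "this deployment defends that target" are needed to prove that $r$ copies of a set of resources meet all thresholds? A proof with $L$ statements can be found in time $O^*(2^{O(L\log n)})$. We construct short proofs from a random tree, in which each copy only repairs the misses of earlier copies (Lemma 2). We then give an algebraic design on which this tree is essentially optimal (Lemma 4). Finally, we encode Clique into the design so that, if there is no clique, a cheap set of resources can make only a few such statements true (Lemma 5).

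Sparsifying a mixed strategy by sampling goes back to Althöfer [3] and to Lipton and Young [13]. Their method incurs an additive error, whereas we must meet every threshold exactly. Our use of codes and covering gadgets in the reduction follows the distributed PCP method [2, 9], and the gadget is related to those of [7, 12]. The tree, the matching design and the resulting exponents are, to our knowledge, new.

**Remark.** Our hard instances have more than $2^n$ resource types. Superpolynomially many types are necessary: with polynomially many, exhaustive search takes time $O^*(2^{O(n\log n)})$ (see Fact 1).

## 2 Notations and Preliminaries

An instance of Security-Game has a set $\mathcal T$ of $n\ge2$ targets, a set $\mathcal S$ of schedules, and a set $\Theta$ of resource types. Schedule $s$ defends the targets in $T(s)\subseteq\mathcal T$. A resource of type $\theta$ costs $c(\theta)\ge0$, and it either stays idle or takes one schedule from $S(\theta)\subseteq\mathcal S$. Target $t$ has a rational threshold $q_t\in(0,1]$. We write $f_t=1-q_t$.

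A *roster* is a multiset of resources. It is *feasible* if some random assignment of its resources, correlated in any way, defends each $t$ with probability at least $q_t$. We assume that a feasible roster exists, and let OPT be the minimum cost of one. Our algorithms output a roster together with its random assignment.

A set $A\subseteq\mathcal T$ is *coverable* by a roster if a single assignment defends all of $A$. Subsets of coverable sets are coverable.

**Definition 1.** A family $\mathcal A$ of subsets of $\mathcal T$ is an *$r$-certificate* if there is a distribution over unions of at most $r$ members of $\mathcal A$ under which each target $t$ appears with probability at least $q_t$. Its *size* is $\sum_{A\in\mathcal A}|A|$.

If every member of an $r$-certificate is coverable by a roster $R$, then $r$ copies of $R$ form a feasible roster.

For example, let all thresholds be $1-1/n$, and let $R$ be one resource that can defend any $n-1$ targets. A 1-certificate of coverable sets must contain all $n$ sets of size $n-1$, so its size is at least $n(n-1)$. In contrast, $\{\mathcal T\setminus\{t\},\{t\}\}$ is a 2-certificate of size $n$.

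**Lemma 1.** *Given sets $A_1,\dots,A_p$ of total size $L$, we can find in time $O^*(3^L)$ a cheapest roster by which every $A_i$ is coverable, with the corresponding assignments, or report that none exists.*

*Proof.* Let $U=\{(i,t):t\in A_i\}$. A type $\theta$ *handles* $B\subseteq U$ if, for each $i$, the set $\{t:(i,t)\in B\}$ is empty or is contained in $T(s)$ for some $s\in S(\theta)$. Give each $B$ the cost of the cheapest type that handles it. Every $A_i$ is coverable by a roster exactly when $U$ can be partitioned among its resources, each handling its own part. The standard dynamic program over subsets finds a cheapest partition in $O(3^L)$ steps. □

**Theorem 1.** *Security-Game can be solved exactly in time $O^*(2^{O(n^2)})$.*

*Proof.* By Carathéodory's theorem, an optimal roster has a 1-certificate consisting of at most $n+1$ coverable sets. Enumerate all $2^{n(n+1)}$ lists of $n+1$ sets. Test by linear programming which lists are 1-certificates, apply Lemma 1 to those, and return the cheapest roster found. □

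**Fact 1.** *Some optimal roster has at most $n$ resources.*

*Proof.* Consider a feasible roster with more than $n$ resources, and join each resource to the targets it is able to defend. Let $Z$ be a minimal set of resources with fewer than $|Z|$ neighbors, and delete one member of $Z$. By minimality and Hall's theorem, the remaining members can be matched onto all the neighbors of $Z$. Let each of them always defend its partner. The other targets are unaffected, so the smaller roster is feasible. □

The feasibility of a given roster can be tested in time $O^*(2^{O(n)})$, by listing its coverable sets and solving a linear program. With Fact 1, this justifies the remark in Section 1.

The exponents in our results come from the sequence
$$h_1=1,\qquad h_{j+1}=j\,h_j+1, \tag{1}$$
which begins $1,2,5,16,65$. By induction, $h_{r+1}=\sum_{i=0}^r r!/i!=\lfloor e\cdot r!\rfloor$ for $r\ge1$. Hence $\gamma_r=1/(r\,h_r)$.

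## 3 Approximation Algorithms

Following [4], we call a threshold *big* if it exceeds $1/e$, and *small* otherwise. We treat the two kinds separately and then combine the rosters.

### 3.1 Big Thresholds

The next lemma is the heart of the upper bound.

**Lemma 2.** *Suppose that all thresholds are big, and let $r\ge2$. Put*
$$\ell=\lceil600\ln(30n)\rceil,\qquad m=\lceil(100n)^{\gamma_r}\rceil,\qquad L=2r\ell^2mn .$$
*For every feasible roster $R$, there is an $r$-certificate of size at most $L$ whose members are coverable by $R$.*

*Proof.* Fix a random assignment that witnesses the feasibility of $R$. A *sample* is the set of targets defended by an independent draw of this assignment. A sample is coverable, and it misses $t$ with probability at most $f_t<2/3$.

Divide the targets into classes $2,\dots,r+1$. The class of $t$ is the least $j\in\{2,\dots,r\}$ with $f_t\ge m^{-h_j}$, and is $r+1$ if there is no such $j$.

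*The tree.* Draw two lists of $\ell m$ samples each. The nodes of level 2 are the $\ell^2m^2$ pairs formed by one sample from each list. For $j=3,\dots,r$, give every node of level $j-1$ exactly $m^{h_j-h_{j-1}}$ children, each with a fresh sample. Level $j$ then has $N_j=\ell^2m^{h_j}$ nodes, and the path to any one of them carries $j$ independent samples. The nodes of level $r$ are the leaves.

The family $\mathcal A$ contains all samples in the two lists. For each node $v$ of level $j\ge3$, it also contains a subset $A_v$ of the sample at $v$. This subset keeps the targets that have class at least $j$ and are missed by all $j-1$ earlier samples on the path.

Each leaf thus determines a union of $r$ members of $\mathcal A$. If $t$ has class at least $j$ and belongs to one of the first $j$ samples on the path, then $t$ belongs to this union.

*Size.* For $j\ge3$, a target of class at least $j$ has $f_t<m^{-h_{j-1}}$. By (1), the expected number of sets $A_v$ at level $j$ that contain it is at most
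$$N_j\,m^{-(j-1)h_{j-1}}=\ell^2m .$$
The expected size of $\mathcal A$ is therefore at most $2\ell mn+(r-2)\ell^2mn\le L/2$. With probability at least $1/2$, the size is at most $L$.

*Classes $2,\dots,r$.* Say that a node *fails* $t$ if every sample on its path misses $t$. We use the following Chernoff bound: a sum of independent indicators with mean at most $\mu$ exceeds $1.1\mu$ with probability at most $e^{-\mu/300}$.

Let $a_t=\max(f_t,m^{-2})$. Since $m\ge2$, we have $a_t\le2/3$. Apply the bound to the number of samples in one list that miss $t$, with
$$\mu=\ell m\sqrt{2a_t/3}\ \ge\ \max(\ell mf_t,\ \ell/2).$$
Except with probability $2e^{-\ell/600}$, the fraction of level-2 nodes that fail $t$ is at most $1.21\cdot 2a_t/3\le0.81a_t$. For a target of class 2, this equals $0.81f_t$.

Now let $t$ have class $j\in\{3,\dots,r\}$. The bound just obtained is then below $1/4$. Condition on all levels before $j$, and suppose that this bound holds. The number of level-$j$ nodes that fail $t$ is a sum of independent indicators with mean at most $\mu=f_tN_j/2$. Also $\mu\ge\ell^2/2$, because $f_t\ge m^{-h_j}$. Except with probability $e^{-\ell/600}$, the failing fraction is therefore at most $0.55f_t$.

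By a union bound, the following holds with probability at least $1-3ne^{-\ell/600}\ge0.9$. Every target $t$ of class at most $r$ is absent from at most a $0.81f_t$ fraction of the leaf unions.

*Class $r+1$.* Call a leaf *bad* if it fails some target of class $r+1$. A given leaf is bad with probability at most $n\,m^{-rh_r}\le1/100$. With probability at least $0.9$, at most a tenth of the leaves are bad.

Fix an outcome in which all three events hold, and choose a uniformly random leaf that is not bad. Its union contains every target of class $r+1$. It misses any other target $t$ with probability at most $0.81f_t/0.9\le f_t$. Hence $\mathcal A$ is an $r$-certificate. □

> 1. Let $L$ be as in Lemma 2.
> 2. For every family $\mathcal A$ of nonempty subsets of $\mathcal T$ of size at most $L$:
>    - Test by linear programming whether $\mathcal A$ is an $r$-certificate.
>    - If it is, apply Lemma 1 to $\mathcal A$.
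> 3. Buy $r$ copies of the cheapest roster found.
> 4. To deploy them, draw a union from the distribution of its certificate, and cover each of the at most $r$ members with a separate copy.

**Fig. 1.** The algorithm for big thresholds.

**Theorem 2.** *If all thresholds exceed $1/e$ and $2\le r\le n$, the algorithm in Figure 1 is a deterministic $r$-approximation with running time $O^*\big(2^{O(r\,n^{1+\gamma_r}\log^3n)}\big)$.*

*Proof.* Apply Lemma 2 to an optimal roster. It shows that Step 2 finds a roster of cost at most OPT. The output is feasible by Definition 1.

There are at most $(2n+1)^L$ families, since a family can be written as a string of targets with a mark at the end of each set. Each linear program has at most $(L+1)^r$ variables. The total time is $O^*(2^{O(L\log n)})$, and $L=O(r\,n^{1+\gamma_r}\log^2n)$. □

### 3.2 Small Thresholds

As in [4], small thresholds can be met by assigning the resources independently. It then suffices to record how much each resource contributes to each target.

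**Lemma 3.** *If all thresholds are small, a 2-approximation can be computed in time $O^*(2^{O(n\log n)})$.*

*Proof.* A *profile* is a vector $z\in\{0,\dots,3n\}^{\mathcal T}$. A type *supports* $z$ if one randomly assigned resource of that type can defend each $t$ with probability at least $z_tq_t/(4n)$. This can be tested by linear programming. The cost of a profile is that of the cheapest type supporting it.

Find a cheapest multiset of profiles whose sum is at least $3n$ in every coordinate. This is a shortest-path problem on the $(3n+1)^n$ truncated partial sums.

Take an optimal roster with at most $n$ resources, and let $p_{it}$ be the probability that resource $i$ defends $t$. Then $\sum_ip_{it}\ge q_t$. The supported profiles $z_{it}=\min(3n,\lfloor4np_{it}/q_t\rfloor)$ sum to at least $3n$ in every coordinate. Hence the multiset we find costs at most OPT.

Buy two resources for each chosen profile, and assign all of them independently. Target $t$ is undefended with probability at most $e^{-3q_t/2}$. This is at most $1-q_t$ for $q_t\le1/e$. □

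**Theorem 3.** *For arbitrary thresholds and $2\le r\le n$, there is an $(r+2)$-approximation with the running time of Theorem 2. In particular, ratio $(1+o(1))\ln\ln n/\ln\ln\ln n$ can be achieved in time $O^*(2^{O(n\log^4n)})$.*

*Proof.* Apply Theorem 2 to the targets with big thresholds and Lemma 3 to the others, and buy both rosters. Each subproblem has optimum at most OPT.

For the second claim, take the least $r\ge2$ with $r!\ge\ln n$. Then $n^{\gamma_r}\le e$, and Stirling's formula gives the stated ratio. □

## 4 Matching Lower Bounds

We first construct a set system that has no short certificate, even when its thresholds are relaxed. We then turn this into a computational lower bound.

### 4.1 A Design with No Short Certificate

Fix $r\ge1$ and a power of two $m\ge2$. Put $M_0=1$ and $M_j=m^{h_j}$ for $1\le j\le r$. By (1),
$$M_{j+1}=m\,M_j^{\,j}\qquad(0\le j<r). \tag{2}$$
Let $\nu\ge M_r^{\,r}$ be a power of two, and let $\Sigma$ be a set of $M_r$ *scenarios*.

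For each $j\in\{1,\dots,r\}$ we need a family $\mathcal G_j$ of maps $g:\Sigma\to[M_j]$ with two properties.

1. For each $g$, the value $g(\sigma)$ is uniform when $\sigma$ is uniform.
2. Two distinct scenarios receive the same value under at most an $h_r/M_j$ fraction of the maps.

For $j=r$, take a single bijection. For $j<r$, identify $\Sigma$ with a set of polynomials of degree less than $h_r$ over the field of order $M_j$, closed under adding constants. Such a set exists because $M_j$ divides $M_r$ and $M_r\le M_j^{h_r}$. Let $\mathcal G_j$ consist of the evaluations at the $M_j$ field elements, counted with multiplicity.

There are $r$ classes of *blocks*, with $\nu$ blocks in each class. A block of class $j$ has a label
$$(g,x_1,\dots,x_j)\in\mathcal G_j\times[M_j]^j,$$
and all labels occur equally often. This is possible because the number of labels is a power of two and is at most $M_r^{\,r}$. Scenario $\sigma$ *misses* the block if $g(\sigma)\in\{x_1,\dots,x_j\}$. Property 1 gives the following.

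**Fact 2.** *A uniformly random scenario misses a given block of class $j$ with probability at most $r/M_j$.*

The next lemma says that even $r$ scenarios at a time cannot come close to these probabilities while relying on few scenario–block pairs.

**Lemma 4.** *Let $\lambda\ge1$ and $\kappa=20r^2h_r\lambda$, and suppose that $m\ge\kappa$. Let $\Gamma$ be a set of pairs $(\sigma,b)$ in which $\sigma$ does not miss $b$. Let $X$ be a random set of at most $r$ scenarios, and call $b$* served *if $(\sigma,b)\in\Gamma$ for some $\sigma\in X$. If, for every $j$, each block of class $j$ is unserved with probability at most $\lambda/M_j$, then $|\Gamma|>m\nu/\kappa$.*

*Proof.* Suppose that $|\Gamma|\le m\nu/\kappa$. For $j=0,\dots,r$, we construct a set $W_j$ of sequences of $j$ scenarios, and pairwise disjoint sets of blocks $B(w)$ for $w\in W_j$. They depend only on $\Gamma$, and will satisfy
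$$|W_j|\le\frac{4rM_j}{\kappa}\quad(j\ge1),\qquad\quad |B(w)|\ge\frac{\nu}{2M_j^{\,j}}. \tag{3}$$
The set $W_0$ contains only the empty sequence, whose block set is all of class 1.

Given $W_j$ with $j<r$, let $W_{j+1}$ consist of the sequences $(w,\sigma)$ such that $w\in W_j$ and $\Gamma$ pairs $\sigma$ with at least a $1/(2r)$ fraction of $B(w)$. Each such sequence accounts for at least $\nu/(4rM_j^{\,j})$ pairs of $\Gamma$. No pair is counted twice, because the sets $B(w)$ are disjoint. By (2),
$$|W_{j+1}|\le\frac{m\nu}{\kappa}\cdot\frac{4rM_j^{\,j}}{\nu}=\frac{4rM_{j+1}}{\kappa}.$$

It remains to define $B(w)$ for $w=(\sigma_1,\dots,\sigma_j)\in W_j$ with $j\ge1$. The *footprint* of $w$ is the set of class-$j$ blocks with a label of the form $(g,g(\sigma_1),\dots,g(\sigma_j))$. It has $\nu/M_j^{\,j}$ blocks, and every entry of $w$ misses all of them. Let $B(w)$ be the part of this footprint that lies in the footprint of no other sequence of $W_j$.

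By Property 2, each other sequence removes at most an $h_r/M_j$ fraction of the footprint. Together they remove at most a fraction $4rh_r/\kappa\le1/2$. This proves (3).

Call $w$ *exposed* if more than half of $B(w)$ is unserved. By Markov's inequality, this has probability at most $2\lambda/M_j$ for $w\in W_j$ with $j\ge1$, and at most $2\lambda/m$ for the empty sequence. The probability that some sequence is exposed is therefore at most
$$\frac{2\lambda}{m}+\sum_{j=1}^r\frac{4rM_j}{\kappa}\cdot\frac{2\lambda}{M_j}\le\frac{(2+8r^2)\lambda}{\kappa}<1 .$$
Fix an outcome $X$ in which no sequence is exposed.

Let $w\in W_j$ with $j<r$. At least half of $B(w)$ is served, so some $\sigma\in X$ has $(w,\sigma)\in W_{j+1}$. This $\sigma$ is not an entry of $w$, since those entries miss all of $B(w)$. Starting from the empty sequence, we obtain $w\in W_r$ whose entries are $r$ distinct members of $X$, and hence all of $X$. Then no block of the nonempty set $B(w)$ is served. So $w$ is exposed, a contradiction. □

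### 4.2 The Reduction

In the Vector-Sum problem, we are given lists $V_1,\dots,V_k\subseteq\mathbb F_2^d$. We must decide whether there are $v_i\in V_i$ with $v_1+\dots+v_k=0$.

Clique, which is W[1]-hard [6], reduces to this problem in a standard way (cf. [1]). Let $G$ be a graph with $|G|$ vertices, and let $k_0\ge2$ be the clique size. Use one slot of $\lceil\log_2|G|\rceil$ bits for each ordered pair of distinct indices in $[k_0]$.

- For each index $i$, make a list with one vector per vertex. The vector has the name of that vertex in every slot $(i,\cdot)$.
- For each pair $i<i'$, make a list with one vector per oriented edge. The vector has the names of the two endpoints in slots $(i,i')$ and $(i',i)$.

All other entries are zero. A zero sum exists exactly when $G$ has a $k_0$-clique. The number $k$ of lists depends only on $k_0$, and $d=k_0(k_0-1)\lceil\log_2|G|\rceil$.

We now build a security game from a Vector-Sum instance and the design of Section 4.1. Put $J=(r+1)k$ and $Q=J^k$.

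*Resources.* For each $i\in[k]$ and $v\in V_i$, there is a type $(i,v)$ of cost 1. Its resources belong to *part* $i$. The type has one schedule for each scenario $\sigma$, and a resource that takes this schedule *plays* $\sigma$.

*Messages.* Let $\mathbb F$ be the smallest field of characteristic 2 with at least $r\nu M_r$ elements. Give each scenario–block pair its own element of $\mathbb F$. Read $v\in\mathbb F_2^d$ as the coefficient vector of a polynomial of degree less than $d$, and let $v(\sigma,b)$ be its value at the element given to $(\sigma,b)$. This value is linear in $v$. A nonzero $v$ vanishes at fewer than $d$ pairs.

A resource of type $(i,v)$ that plays $\sigma$ sends a *message* to each block $b$ that $\sigma$ does not miss. The message has $k$ slots, and slot 1 holds $v(\sigma,b)$. If $i=1$, all other slots hold the name of $\sigma$. If $i>1$, slot $i$ holds that name and the remaining slots are zero. A message is a vector in $\mathbb F_2^D$, where $D=O(k\log(r\nu))$.

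**Fact 3.** *Consider $k$ messages to $b$, sent by resources of types $(1,v_1),\dots,(k,v_k)$. They sum to zero if and only if all senders play the same scenario $\sigma$ and $(v_1+\dots+v_k)(\sigma,b)=0$.*

*Targets.* A *probe* is a tuple $(I,U_1,\dots,U_k)$ with the following properties.

- $I\subseteq[D]$ and $|I|\le Q$.
- Each $U_i\subseteq\mathbb F_2^I$ has at most $J$ elements.
- No choice of $u_i\in U_i$, one for each $i$, sums to zero.

The number $P$ of probes satisfies
$$1\le P\le(D+1)^Q(2^Q+1)^{kJ}. \tag{4}$$
There is one target for each block and each probe, so $n=r\nu P$. A resource of part $i$ defends this target if it sends the block a message whose restriction to $I$ is *not* in $U_i$. This rule defines the schedules. The targets of a class-$j$ block have threshold $1-r/M_j$.

**Fact 4.** *Under an assignment of at most $J$ resources, all targets of a block are defended if and only if the block receives $k$ messages, one from each part, that sum to zero.*

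*Proof.* Suppose that such messages exist. Their restrictions to any $I$ also sum to zero, so they cannot all lie in the respective sets $U_i$ of a probe. Hence every target of the block is defended.

Otherwise, each of the at most $Q$ ways to select one message per part has a nonzero sum. Put a nonzero coordinate of each such sum into $I$. Let $U_i$ be the set of restrictions to $I$ of the messages from part $i$, which may be empty. This is a probe, and its target is undefended. □

**Lemma 5.** *Let $\kappa=20r^3h_rP$, and suppose that*
$$m\ge\kappa\qquad\text{and}\qquad m\nu\ge\kappa\,Q\,d. \tag{5}$$
*Then all thresholds are at least $1/2$. If the Vector-Sum instance has a solution, then $\mathrm{OPT}\le k$. Otherwise, every feasible roster costs at least $(r+1)k$.*

*Proof.* The bound on the thresholds follows from $M_j\ge m\ge2r$.

Suppose that $v_1+\dots+v_k=0$. Buy one resource of each type $(i,v_i)$, and let all of them play the same uniformly random scenario. By Facts 3 and 4, they defend all targets of every block that this scenario does not miss. By Fact 2, the thresholds are met.

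Now suppose that there is no solution, but some feasible roster has fewer than $(r+1)k$ resources. Some part has at most $r$ of them. Let $X$ be the random set of scenarios played by the resources of this part.

Let $\Gamma$ consist of the pairs $(\sigma,b)$ such that $\sigma$ does not miss $b$ and $(v_1+\dots+v_k)(\sigma,b)=0$ for some purchased types $(1,v_1),\dots,(k,v_k)$. There are at most $Q$ choices of these types, and each has a nonzero vector sum. Therefore
$$|\Gamma|\le Qd\le m\nu/\kappa .$$

By Facts 3 and 4, a block whose targets are all defended is served in the sense of Lemma 4. A union bound over its $P$ targets shows that a block of class $j$ is unserved with probability at most $rP/M_j$. Lemma 4 with $\lambda=rP$ now gives $|\Gamma|>m\nu/\kappa$, a contradiction. □

To guarantee that the instance is feasible, we add one type of cost $(r+1)k$ with a schedule that defends every target. This does not affect Lemma 5.

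**Theorem 4.** *Assume $\mathrm{FPT}\ne\mathrm{W}[1]$, and let $0<\varepsilon<1$. The following hold even when all thresholds are at least $1/2$.*

1. *For every integer $r\ge1$ and every $\rho<r+1$, there is no $\rho$-approximation with running time $O^*(2^{n^{1+\gamma_r-\varepsilon}})$.*
2. *For every constant $c$, there is no approximation with ratio $(1-\varepsilon)\ln\ln n/\ln\ln\ln n$ for all large $n$ and running time $O^*(2^{n\log^cn})$.*

*Proof.* Reduce a Clique instance $(G,k_0)$ to Vector-Sum. In the estimates below, $k$ is fixed and $d\to\infty$. Each estimate holds once $|G|$ exceeds a computable function of $k_0$, and smaller graphs are solved by brute force.

For each part we choose parameters so that (5) holds, $n\le d$, the assumed ratio is below $r+1$, and the exponential factor in the assumed running time is $2^{o(d)}$. For large graphs this factor is at most $|G|$. The game has $O(k|G|^2)$ types and can be built in time $k|G|^2d^{O(1)}$. By Lemma 5, the assumed algorithm then decides Clique in FPT time.

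*Part 1.* Let $m$ be the least power of two with $m^{rh_r+1}\ge d^{1+\varepsilon/4}$, and let $\nu=m^{rh_r}=M_r^{\,r}$. Since $r$ and $k$ are fixed, (4) shows that $P$ and $\kappa Q$ are polylogarithmic in $d$. Hence (5) holds. Also $\nu^{1+\gamma_r}=m\nu$, so
$$n^{1+\gamma_r}=d^{1+\varepsilon/4+o(1)}.$$
We may assume that $\varepsilon<\gamma_r$, which gives $n\le d$. Since $\gamma_r\le1$,
$$n^{1+\gamma_r-\varepsilon}\le d^{(1+\varepsilon/4+o(1))(1-\varepsilon/2)}=o(d).$$

*Part 2.* Let $r=\lceil(1-\varepsilon)\ln\ln d/\ln\ln\ln d\rceil$. By Stirling's formula, $rh_r=(\ln d)^{1-\varepsilon+o(1)}$. Let $m$ be the largest power of two with $m^{rh_r}\le\sqrt d$. Let $\nu$ be the least power of two that is at least $d/\sqrt m$. Then $\nu\ge\sqrt d\ge M_r^{\,r}$, as the design requires. We have
$$\log m=(\ln d)^{\varepsilon-o(1)},\qquad\log(\kappa Q)\le(\ln\ln d)^{O(k)},$$
where the second bound follows from (4). Thus $\sqrt m\ge\kappa Q$, which implies (5).

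Moreover, $n=r\nu P\le d/m^{1/3}$, so $n\log^cn=o(d)$. Finally, $\sqrt d\le n\le d$, and the assumed ratio is eventually increasing in $n$. It is therefore at most $r$. □

Combining Theorems 1, 2 and 4 gives the table in Section 1.

**Corollary 1.** *Assume $\mathrm{FPT}\ne\mathrm{W}[1]$, and fix a real number $\rho\ge1$. For instances whose thresholds all exceed $1/e$, the infimum of the exponents $\alpha$ such that a $\rho$-approximation can be computed in time $O^*(2^{n^\alpha})$ is exactly*
$$1+\frac{1}{\big\lfloor e\cdot\lfloor\rho\rfloor!\,\big\rfloor-1}.$$

## 5 Conclusion

We showed that buying resources for a security game is fixed-parameter tractable in the number of targets. Assuming $\mathrm{FPT}\neq\mathrm{W}[1]$, it is harder than exact Set Cover at every constant approximation ratio. For thresholds above $1/e$, the optimal exponent changes only at integer ratios, and we determined it for each of them.

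For arbitrary thresholds, our bounds match for ratios below 2, and asymptotically for time $O^*(2^{n\,\mathrm{polylog}\,n})$. In between, they leave an additive gap of 2 in the ratio. Closing it requires understanding when one set of resources can serve big and small thresholds at once. It also remains open how few resource types suffice to produce each step of the staircase.
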